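# Calibeating and Calibration from a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Jordan and Luo proved that, under the Brier loss, an online learner can be calibrated while losing little against an arbitrary reference algorithm. We give a short proof of this theorem from Hoeffding's lemma and the minimax theorem. The reference algorithm and all relabelings of the learner's predictions enter one exponential potential, and the learner keeps its expectation from growing. Jensen's inequality then gives the regret bound, and Markov's inequality gives calibration with high probability. The proof covers every number of outcomes and every accuracy parameter, allows an adaptive adversary, and removes a $\sqrt T$ term from the calibration bound. On a grid that is refined as it is used, the same argument gives logarithmic multi-calibeating together with $O(T^{1/3}\log T)$ calibration for binary outcomes.

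## 1 Introduction

A useful probability forecast is both reliable and informative. Under the Brier loss, these two qualities are measured by the calibration error and the refinement score, which add up to the cumulative loss. Foster and Hart [FH23] showed that a learner can *calibeat* an external forecaster: its loss can be made almost as small as that forecaster's refinement score. It is harder to make the learner calibrated as well.

Chen, Huang, Jordan and Luo [CHJL26] approach these problems through reductions to online learning. Their reductions for calibeating and multi-calibeating take a few lines each. Their main technical result is the simultaneous guarantee.

> **Theorem** ([CHJL26, Theorem 5.1]). Consider the Brier loss with $K$ outcomes and $T$ rounds. Given $\varepsilon\in(0,1)$ and a reference algorithm $\mathsf A^*$, a learner can achieve expected regret $O(\varepsilon^2T)$ against $\mathsf A^*$ and, with high probability, calibration error
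> $$O_{K,\log T}\Big(\sqrt T+\varepsilon^{-(K-1)}\log\tfrac1\varepsilon+\varepsilon^2T\Big).$$
> The subscript indicates a hidden factor polynomial in $K$ and $\log T$.

Their proof has five components:

1. randomized rounding on a triangulation;
2. a logarithmic-regret learner at each grid point;
3. the Blum–Mansour reduction;
4. a lopsided two-expert algorithm;
5. a bin-by-bin application of Freedman's inequality, which turns pseudo-calibration into calibration.

We obtain the guarantee with a different algorithm that needs none of these components.

### 1.1 Our Results

**Calibration + low regret = one expert problem (Section 3).** Calibration asks the learner to compete with every relabeling of its own predictions. We treat each relabeling as an expert and add $\mathsf A^*$ as one more. If the distribution of the next outcome were known, predicting the nearest grid point would keep every expert's weight from growing in expectation. The minimax theorem removes the need to know that distribution. Because the weights record realized losses, no separate concentration argument is needed. The result is Theorem 3.1, which implies the theorem above. Each round requires one linear program, of size polynomial in $K$ and the number of grid points.

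**Multi-calibeating and calibration without a tradeoff (Section 4).** As a further application, we split each grid cell after it has been used a fixed number of times. For fixed $K$, this attains the optimal multi-calibeating rate of [CHJL26] with calibration error $\tilde O(T^{(K-1)/(K+1)})$ (Theorem 4.1). For $K=2$, these are the two rates asked for in the conclusion of [CHJL26]. Section 3 does not depend on this extension.

**Table 1.** Simultaneous guarantees for the Brier loss. There are $N$ forecasters with $\lvert Q\rvert$ distinct forecasts each. Dependence on $K$ is omitted, and $\tilde O$ hides powers of $\log T$.

| Benchmark | Source | Excess loss | Calibration error |
|---|---|---|---|
| Reference algorithm | [CHJL26] | $O(\varepsilon^2T)$ | $\tilde O(\sqrt T+\varepsilon^{1-K}\log\frac1\varepsilon+\varepsilon^2T)$ |
| | [HTY26], $K=2$ | $\tilde O(T^{1/3})$ | $\tilde O(T^{1/3})$ in expectation |
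| | **Theorem 3.1** | $O(\varepsilon^2T)$ | $O(\varepsilon^{1-K}\log\frac1\varepsilon+\varepsilon^2T)$ |
| Refinement scores | [CHJL26], $K=2$ | $O(\log N+\lvert Q\rvert\log T)$ | $\tilde O(\sqrt T)$ |
| | **Theorem 4.1** | $O(\log N+\lvert Q\rvert\log T)$ | $O(T^{\frac{K-1}{K+1}}\log T)$ |

### 1.2 Related Work

**Defensive forecasting.** Our method comes from this literature. Vovk [Vov07] competes with "second-guessing" experts, whose advice depends continuously on the learner's prediction, by controlling a sum of exponentiated regrets. Our Lemma 3.2 adapts his Lemma 2, including its proof by Hoeffding's lemma, to a prediction that differs from the outcome distribution. The point of the adaptation is that the cost of this mismatch is only quadratic. Vovk and Shafer [VS05] use randomization and the minimax theorem to pass statistical tests, and this is how we handle discontinuous experts. What we add is the observation that these two ideas, with a suitable prior, give the whole simultaneous guarantee.

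**Calibration and swap regret.** Responding to a known distribution by rounding it is the idea behind Hart's minimax proof of calibration [Har22]. Per-round minimax steps are used for calibeating in [FH23] and, with an exponential potential, in [LNPR22]. Exponential weighting of swap maps and its factorization over actions are standard [CBL06, BM07]. Okoroafor [Oko26] obtains fast swap rates by offsetting fluctuations against a negative drift, as Lemma 3.2 also does.

**Online recalibration.** The closest subsequent work is by Hu, Tian and Yang [HTY26]. For binary outcomes they bound both expected excess loss and expected calibration error by $\tilde O(T^{1/3})$, so they already remove the $\sqrt T$ term in that setting. They dominate both objectives by quadratic tests, run an aggregation algorithm in each bin, and combine the bins by a minimax step. Their result extends to Lipschitz proper losses, which we do not treat. For the Brier loss, our proof dispenses with the tests and the per-bin regret bounds, and it gives high probability for every $K$.

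They also apply their theorem to the question of [CHJL26]. That route carries the additive $\tilde O(T^{1/3})$ cost of recalibration, which is absorbed, up to logarithms, when $|Q|\gtrsim T^{1/3}$. Theorem 4.1 has no such term.

**Adaptive grids.** Refining a region after enough visits is a familiar device in bandit problems [Sli14]. Nonuniform and adaptive grids have also been used for other calibration problems [LLR26, OSC26].

## 2 Model

Let $\Delta_K$ be the probability simplex in $\mathbb R^K$, with $K\ge2$, and let $\mathcal E$ be its set of vertices. Write $d=K-1$. Norms are Euclidean and logarithms are natural. The Brier loss is $\ell(p,y)=\|p-y\|^2$.

In round $t\in[T]$, the learner receives side information, draws a prediction $p_t\in\Delta_K$, and observes an outcome $y_t\in\mathcal E$. In Section 3 the side information is the prediction $b_t\in\Delta_K$ of $\mathsf A^*$. In Section 4 it consists of external forecasts $q_t^{(1)},\dots,q_t^{(N)}\in\Delta_K$. The side information and the outcome may be random and may depend on all earlier rounds. We only require that $y_t$ be fixed before the learner's draw in round $t$.

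**Definition 2.1.** The learner's *cumulative loss*, the *refinement score* of a sequence $v_{1:T}$, and the learner's *calibration error* are
$$L_T=\sum_{t=1}^T\ell(p_t,y_t),\qquad R_T(v_{1:T})=\sum_v\min_{u\in\Delta_K}\sum_{t:v_t=v}\ell(u,y_t),\qquad K_T=L_T-R_T(p_{1:T}).$$

A finite set $Z\subset\Delta_K$ is an *$r$-net* if every point of $\Delta_K$ is within distance $r$ of $Z$. Expanding the square gives
$$\mathbb E_{y\sim q}\,\ell(u,y)=\|u-q\|^2+\mathbb E_{y\sim q}\,\ell(q,y).\tag{1}$$
Apply (1) to the empirical outcome distribution in each bin $\{t:v_t=v\}$, and round that distribution to an $r$-net $Z$. This gives a map $\sigma$ with values in $Z$ such that
$$\sum_{t=1}^T\ell(\sigma(v_t),y_t)\le R_T(v_{1:T})+r^2T.\tag{2}$$

The ordinary lattice is a good enough net.

**Fact 2.2.** For every $\varepsilon\in(0,1)$ there is a $17\varepsilon$-net with at most $\varepsilon^{-d}$ points.

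*Proof.* If $\varepsilon>1/6$, one point suffices. Otherwise let $n=\lfloor 1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$, and take the points of $\Delta_K$ whose coordinates are multiples of $1/(dn)$. Their number is $\binom{dn+d}{d}\le(e(n+1))^d\le(6n)^d\le\varepsilon^{-d}$. Rounding each coordinate up or down, so as to preserve the sum, moves a point by at most $\sqrt K/(dn)\le\sqrt2/n\le17\varepsilon$. ∎

We use two classical results.

- **Hoeffding's lemma** [Hoe63]. If $X$ takes values in an interval of length $D$, then $\log\mathbb E e^{\eta X}\le\eta\,\mathbb EX+\eta^2D^2/8$ for all real $\eta$.
- **The minimax theorem** [vN28]. Let $Z$ be finite and $F:Z\times\mathcal E\to\mathbb R$. Suppose that for every $q\in\Delta_K$ some $z\in Z$ has $\mathbb E_{y\sim q}F(z,y)\le W$. Then some distribution $\pi$ on $Z$ has $\mathbb E_{z\sim\pi}F(z,y)\le W$ for every $y\in\mathcal E$.

## 3 Calibration + Low Regret = One Expert Problem

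**Theorem 3.1.** For every $K\ge2$, $\varepsilon\in(0,1)$ and reference algorithm $\mathsf A^*$, Algorithm 1 satisfies
$$\mathbb E\Big[L_T-\sum_{t=1}^T\ell(b_t,y_t)\Big]\le O(\varepsilon^2T).$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$ it also satisfies
$$K_T\le O\Big(\frac{K}{\varepsilon^{K-1}}\log\frac1\varepsilon+\varepsilon^2T+\log\frac2\delta\Big).$$
The hidden constants are absolute.

Taking $\delta$ to be any inverse polynomial in $T$ gives the guarantee of [CHJL26, Theorem 5.1] without its $\sqrt T$ term. Their Corollaries 5.2–5.4 then follow with the same choices of $\mathsf A^*$ and $\varepsilon$.

### 3.1 Algorithm

**Experts.** Let $Z$ be the net of Fact 2.2, with radius $r=17\varepsilon$ and size $M\le\varepsilon^{-d}$. In round $t$, an expert $f$ proposes an alternative $f_t(z)$ to each prediction $z\in Z$ that the learner might make. There are two kinds of experts.

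- The *reference expert* proposes $b_t$. Its initial weight is $1$.
- For each map $\sigma:Z\to Z$, a *swap expert* proposes $\sigma(z)$. Its initial weight is $\varepsilon^2M^{-M}$.

**Potential.** When the learner predicts $z$ and the outcome is $y$, an expert who proposed $u$ has its weight multiplied by
$$g(z,u,y)=\exp\Big(\frac{\ell(z,y)-\ell(u,y)-2r^2}{4}\Big).$$
Write $w_t(f)$ for the weight of $f$ after round $t$. The potential is $W_t=\sum_fw_t(f)$, so $W_0=1+\varepsilon^2$.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Observe $b_t$ and set $F_t(z,y)=\sum_f w_{t-1}(f)\,g(z,f_t(z),y)$.
> 2. Find a distribution $\pi_t$ on $Z$ with $\mathbb E_{z\sim\pi_t}F_t(z,y)\le W_{t-1}$ for all $y\in\mathcal E$.
> 3. Predict $p_t\sim\pi_t$ and observe $y_t$.
> 4. Set $w_t(f)=w_{t-1}(f)\,g(p_t,f_t(p_t),y_t)$ for every $f$.

The sum over the $M^M$ swap experts factorizes, so $F_t$ can be computed in $O(KM^2)$ operations (Appendix A).

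### 3.2 Analysis: Proof of Theorem 3.1

**Lemma 3.2.** For all $z,u,q\in\Delta_K$,
$$\mathbb E_{y\sim q}\exp\Big(\frac{\ell(z,y)-\ell(u,y)}4\Big)\le\exp\Big(\frac{3\|z-q\|^2-\|u-q\|^2}{8}\Big).$$

*Proof.* Put $\alpha=\|z-q\|^2$ and $\beta=\|u-q\|^2$, and let
$$X=\ell(z,y)-\ell(u,y)=\|z\|^2-\|u\|^2+2\langle u-z,y\rangle.$$
By (1), $\mathbb EX=\alpha-\beta$. Distinct outcomes are $\sqrt2$ apart, so $X$ lies in an interval of length $D$ with $D^2\le8\|u-z\|^2\le16(\alpha+\beta)$. Hoeffding's lemma gives $\log\mathbb Ee^{X/4}\le(\alpha-\beta)/4+(\alpha+\beta)/8=(3\alpha-\beta)/8$. ∎

**The potential does not grow in expectation.** Given $q\in\Delta_K$, choose $z\in Z$ with $\|z-q\|\le r$. Lemma 3.2 gives $\mathbb E_{y\sim q}\,g(z,u,y)\le1$ for every $u$, and hence $\mathbb E_{y\sim q}F_t(z,y)\le W_{t-1}$. By the minimax theorem, the distribution $\pi_t$ in Step 2 exists. Since $W_t=F_t(p_t,y_t)$ and $y_t$ is fixed before $p_t$ is drawn, $\mathbb EW_t\le\mathbb EW_{t-1}$. Therefore
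$$\mathbb EW_T\le1+\varepsilon^2.$$
On every run, every expert has $w_T(f)\le W_T$. Taking logarithms,
$$L_T-\sum_{t=1}^T\ell(f_t(p_t),y_t)\le2r^2T+4\log\frac{W_T}{w_0(f)}.\tag{3}$$

**Regret against $\mathsf A^*$.** Apply (3) to the reference expert. By Jensen's inequality, the expected regret is at most
$$2r^2T+4\log(1+\varepsilon^2)=O(\varepsilon^2T).$$

**Calibration.** By Markov's inequality, $W_T\le2/\delta$ with probability at least $1-\delta$. On this event, apply (3) to a swap expert $\sigma$ that satisfies (2) for $v_t=p_t$. This gives
$$K_T\le3r^2T+4M\log M+4\log\frac{2}{\varepsilon^2\delta}.$$
Substituting $r=17\varepsilon$ and $M\le\varepsilon^{-(K-1)}$ proves Theorem 3.1. ∎

## 4 Multi-Calibeating and Calibration without a Tradeoff

Algorithm 1 concedes $2r^2$ per round to every expert. The negative term in Lemma 3.2, unused so far, shows that this concession is needed only when the expert's proposal is close to the learner's prediction. A refinement benchmark makes few distinct proposals. If the grid becomes finer wherever it is used often, the total concession to such a benchmark stays small.

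Let $Q^{(n)}$ be the set of values taken by $q^{(n)}_{1:T}$. The learner does not need to know this set or its size.

**Theorem 4.1.** For every $K\ge2$ there is a constant $c_K$ such that, for all $T\ge2$, $N\ge1$ and $\delta\in(0,1)$, Algorithm 2 satisfies the following with probability at least $1-\delta$:
$$L_T-R_T(q^{(n)}_{1:T})\le c_K|Q^{(n)}|\log T+4\log\frac{2N}\delta\quad\text{for all }n\in[N],$$
$$K_T\le c_K\,T^{\frac{K-1}{K+1}}\log T+4\log\frac2\delta.$$
Both inequalities also hold in expectation, with $\delta$ replaced by $1$.

Unlike the constants in Theorem 3.1, our $c_K$ is not polynomial in $K$.

**Corollary 4.2.** For binary outcomes, one algorithm has expected multi-calibeating rate $O(\log N+|Q^{(n)}|\log T)$ against each forecaster $n$, and calibration error $O(T^{1/3}\log T)$ with probability at least $1-1/T$.

### 4.1 Algorithm

**Cells.** Let $m=\lceil T^{1/(K+1)}\rceil$, so that $T/m^2\le m^d$. Write $\bar q\in[0,1]^d$ for the first $d$ coordinates of $q\in\Delta_K$. For each $j\ge0$, subdivide $[0,1]^d$ into closed cubes of side $h_j=2^{-j}/m$.

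Such a cube $C$ is a *cell of level $j$* if it contains $\bar z$ for some $z\in\Delta_K$. Fix one such point $z_C$ and put $r_C=Kh_j$. For $q\in\Delta_K$ with $\bar q\in C$, we have $\|q-z_C\|^2\le(d+d^2)h_j^2\le r_C^2$.

Initially the cells of level $0$ are *active*. Once an active cell has been played $m^2$ times, it is replaced by those of its $2^d$ subcubes that are cells. Thus every $\bar q$ always lies in an active cell.

**Experts.** Let $G$ be the net of Fact 2.2 for $\varepsilon=T^{-1/2}$. Regard the learner as forecaster $0$, so that $q^{(0)}_t=p_t$. There is one expert for each $n\in\{0,\dots,N\}$ and each $\tau\in G^T$. It proposes $\tau_i$ when $q_t^{(n)}$ is the $i$-th distinct value issued by forecaster $n$, in order of first appearance. For $n=0$, the proposal is a function of the past and of the cell about to be played.

The initial weight of this expert is $\mu_n|G|^{-T}$, where $\mu_0=1$ and $\mu_n=1/N$ for $n\ge1$. Hence $W_0=2$.

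**Potential.** Define the concession and the update factor by
$$\kappa(C,u)=2r_C^2\,\mathbf 1\{\|u-z_C\|\le3r_C\},\qquad g(C,u,y)=\exp\Big(\frac{\ell(z_C,y)-\ell(u,y)-\kappa(C,u)}4\Big).$$

> **Algorithm 2.** Run Algorithm 1 with these experts and this factor $g$, using the currently active cells in place of $Z$. When the cell $C_t$ is drawn, predict $p_t=z_{C_t}$.

### 4.2 Analysis: Proof of Theorem 4.1

**The potential.** Given $q\in\Delta_K$, choose an active cell $C$ containing $\bar q$, so that $\|z_C-q\|\le r_C$. If $\|u-z_C\|\le3r_C$, Lemma 3.2 gives $\mathbb E_{y\sim q}\,g(C,u,y)\le1$ as before. Otherwise $\|u-q\|\ge2r_C$, the exponent in Lemma 3.2 is negative, and the same bound holds. As in Section 3.2, the algorithm is therefore well defined and $\mathbb EW_T\le2$.

Fix a run and an index $n\in\{0,\dots,N\}$, and let $s=|Q^{(n)}|$. By (2), some choice of $\tau_1,\dots,\tau_s$ yields proposals $u_1,\dots,u_T$ with total loss at most $R_T(q^{(n)}_{1:T})+17^2$. All experts $(n,\tau)$ with this prefix make the same proposals on this run. Their initial weights sum to $\mu_n|G|^{-s}\ge\mu_nT^{-ds/2}$, and their final weights sum to at most $W_T$. Taking logarithms,
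$$L_T-R_T(q^{(n)}_{1:T})\le17^2+2ds\log T+\sum_{t=1}^T\kappa(C_t,u_t)+4\log\frac{W_T}{\mu_n}.\tag{4}$$

**Calibration ($n=0$).** At most $T/m^2\le m^d$ cells are ever split. The number of distinct predictions is thus $s\le(1+2^d)m^d$. Also,
$$\sum_t\kappa(C_t,u_t)\le2K^2T/m^2\le2K^2m^d.$$
Since $m^d\le2^dT^{(K-1)/(K+1)}$, inequality (4) gives $K_T\le c_KT^{(K-1)/(K+1)}\log T+4\log W_T$.

**Multi-calibeating ($n\ge1$).** Fix $u\in\Delta_K$. A level-$j$ cell with $\kappa(C,u)>0$ meets the cube of side $6Kh_j$ centered at $\bar u$, so there are at most $(6K+2)^d$ such cells. Each is played at most $m^2$ times, and each play contributes $2K^24^{-j}/m^2$. Hence
$$\sum_{t=1}^T\kappa(C_t,u)\le2K^2(6K+2)^d\sum_{j\ge0}4^{-j}\le3K^2(6K+2)^d.$$
The proposals $u_t$ take at most $s$ values, so the sum in (4) is at most $3K^2(6K+2)^ds$. This gives
$$L_T-R_T(q^{(n)}_{1:T})\le c_K|Q^{(n)}|\log T+4\log(NW_T).$$

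Finally, $W_T\le2/\delta$ with probability at least $1-\delta$ by Markov's inequality, and $\mathbb E\log W_T\le\log2$ by Jensen's inequality. ∎

## 5 Conclusion

For the Brier loss, calibration and low regret against a reference both follow from a bound on the expectation of one nonnegative potential. The argument needs two things from the loss: the exponential moment bound of Lemma 3.2 and the approximation (2). It would be interesting to identify the other proper losses that admit both on a small grid. We also leave open whether Theorem 4.1 holds with constants polynomial in $K$.

## Appendix A: Implementation

For $z,u\in Z$, let $A(z,u)$ be the product of $g(z,u,y_i)$ over the rounds $i<t$ with $p_i=z$, and let $S(z)=\sum_{u\in Z}A(z,u)$. Then
$$w_{t-1}(\sigma)=\varepsilon^2M^{-M}\prod_{z\in Z}A(z,\sigma(z)).$$
Write $w^*$ for the current weight of the reference expert. Summing over $\sigma$ gives $W_{t-1}=w^*+\varepsilon^2M^{-M}\prod_zS(z)$ and
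$$F_t(z,y)=w^*g(z,b_t,y)+\varepsilon^2M^{-M}\Big(\sum_{u\in Z}A(z,u)\,g(z,u,y)\Big)\prod_{z'\ne z}S(z').$$
All $MK$ entries can thus be computed with $O(KM^2)$ arithmetic operations and exponentials. Step 2 is a linear feasibility problem with $K$ constraints over the distributions on $Z$. Algorithm 1 does not use the horizon $T$.

In Algorithm 2, the sum over $\tau\in G^T$ factorizes in the same way over the coordinates of $\tau$, separately for each $n$. For fixed $K$, each round takes a number of operations polynomial in $N$ and $T$.

## References

- **[BM07]** A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.
- **[CBL06]** N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- **[CHJL26]** Y. Chen, Z. Huang, M. I. Jordan and H. Luo. Calibeating made simple. arXiv:2603.22167, 2026.
- **[FH23]** D. P. Foster and S. Hart. "Calibeating": Beating forecasters at their own game. *Theoretical Economics*, 2023.
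- **[Har22]** S. Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.
- **[Hoe63]** W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- **[HTY26]** L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- **[LLR26]** J. Liu, H. Luo and L. J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.
- **[LNPR22]** D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. *NeurIPS*, 2022.
- **[Oko26]** P. Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.
- **[OSC26]** Optimal sequential calibration. arXiv:2612.31356, 2026.
- **[Sli14]** A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 2014.
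- **[vN28]** J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 1928.
- **[Vov07]** V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.
- **[VS05]** V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 2005.
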